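# How Sufficient Is a Nearly Optimal Encoder? Sharp Stability of Posterior Sufficiency in Conditional Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder $Z=E(C)$ trained through a conditional flow decoder is penalized by a representation gap $\Delta$. Cao (2026) proved that, on Gaussian paths, $\Delta=0$ exactly when $P(X\mid Z)=P(X\mid C)$. We determine what a small positive gap guarantees.

Assuming only finite variance, the mean Wasserstein distance between the two posteriors is $O(1/\sqrt{\log(1/\Delta)})$. A single noise level suffices, and this order is optimal. For bounded data, we give upper and lower bounds on the worst-case distance for every time weighting, in terms of one explicit transform of the weighting. The exact order is $\Delta^{1/2}$ for velocity regression, $\Delta^{1/3}$ for clipped or unweighted clean prediction, and $\log\log(1/\Delta)/\log(1/\Delta)$ when the noise has a positive floor. Under each of these weightings, the gap can be arbitrarily small while $I(X;C\mid Z)$ equals one bit.

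The main tool is an inequality that compares total variation at any two neighboring scales using the score discrepancy at one arbitrary noise level. It needs no Poincaré inequality for the data and no Lipschitz bound on the denoisers.

## 1 Introduction

Training stops before the loss reaches its infimum. A description of the exact minimizers therefore says something about a trained encoder only if that description is stable. This paper studies the stability of posterior sufficiency under Conditional Flow Matching [2].

Let $X\in\mathbb R^d$ be a clean sample, $C$ a random observation of it, and $Z=E(C)$ a representation. Along a Gaussian path $X_t$, the encoder contributes the term
$$
\Delta^x_{\rm rep}(E)=\mathbb E\Big[w(t)\,\big|\mathbb E[X\mid X_t,t,C]-\mathbb E[X\mid X_t,t,Z]\big|^2\Big]
$$
to the clean-prediction risk. The main theorem of Cao [1, Theorem 3.6] states that this term vanishes if and only if $P(X\mid Z)=P(X\mid C)$. That paper lists the absence of a finite-error bound among its limitations. We measure the failure of sufficiency by
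$$
\mathcal W(E)=\mathbb E\,W_1\big(P(X\mid C),\,P(X\mid Z)\big).
$$

There are two obstacles to bounding $\mathcal W$ by the gap. Noise erases structure much finer than its own scale. A denoiser is also almost blind to the relative weights of clusters that are much farther apart than that scale. The second effect rules out the natural strategy of first showing that the noisy laws are close and then deconvolving. For general data, the first step loses far more than the second can tolerate.

We instead work locally. Where two Gaussian mixtures have nearly equal scores, their difference has nearly constant sign, and this property survives partial deconvolution. Summing the resulting estimates over scales gives
$$
\mathcal W(E)\le \frac{K\,(1+\operatorname{Var}X)}{\sqrt{\log\big(e+1/\Delta^x_{\rm rep}(E)\big)}}
$$
under the hypotheses of [1]. Here $K$ depends only on the dimension and the time weighting. The hard implication of Cao's theorem is the case $\Delta^x_{\rm rep}=0$.

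The closest quantitative results at one noise level are those of Calmon, Polyanskiy and Wu [9] and of Barnes and Dytso [10]. They work on the line and require one of the two laws to be Gaussian. Here both laws are arbitrary.

The contributions are as follows.

- **Stability under finite variance.** The logarithmic bound holds for every weighting allowed in [1], and its order cannot be improved in that generality (Theorem 3.2).
- **Bounds for every weighting.** For bounded data, an explicit transform of the weighting bounds the worst-case error from both sides. The weighting may be discrete, singular or infinite (Theorem 3.3).
- **Exact rates and an impossibility result.** We find the rates of the standard weightings and prove that none of them controls $I(X;C\mid Z)$ (Corollaries 3.4 and 3.5).
- **A two-scale inequality.** The upper bounds rest on a linear inequality that holds for any pair of laws (Theorem 3.1).

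## 2 Related Work

**Sufficiency through flow matching.** Cao [1] and Zero-Flow Encoders [3] characterize exact sufficiency. Huang and Huang [4] bound conditional Wasserstein risk in terms that include a representation deficiency. They assume bounded paths and Lipschitz velocity heads. Our bounds concern the two posteriors themselves and assume no regularity of either field.

**Information and estimation.** For the likelihood weighting, the I-MMSE relations [5, 6] identify the integrated denoiser gap with mutual information. This identity has been applied to diffusion models in [7, 8]. It requires one specific weighting, supported on all noise levels.

**Stability of Bayes denoisers.** If a scalar posterior mean is within mean-square error $\delta$ of a linear map, then the prior is within Lévy distance $O(1/\sqrt{\log(1/\delta)})$ of a Gaussian [9, 10]. The proof in [10] uses a differential equation for the characteristic function that is special to the Gaussian reference. Theorem 3.2 gives the same order in $W_1$, for any reference law of finite variance and in any dimension. Recent sharp inequalities for Gaussian mixtures [11–13] compare regret and $f$-divergences of the noisy laws at a common noise level.

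**Deconvolution and multiscale transport.** Inversion inequalities [14] and moment comparison [15] pass from close noisy densities to close mixing laws. For compactly supported laws, Gaussian convolutions satisfy functional inequalities [16]. Lemma C.3 adapts these methods, and the alternating binomial weights of Section 4 are a standard moment-matching device.

Summing errors over dyadic noise levels is also established [17–19], and Lemma C.1 is a version of this idea. The score bounds in [17, 18] use the error throughout the noise range. For power-law weightings, they already point to our upper rates up to logarithms. The new points here are the transfer to scales where the score is never measured, the treatment of unbounded data at one noise level, and the lower bounds for the representation gap.

## 3 Quantitative Posterior Sufficiency

### 3.1 A time weighting is a measure on noise levels

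Assume $\mathbb E|X|^2<\infty$, and let $X_t=\alpha_tX+\sigma_ts_0N$ with $s_0>0$. The standard Gaussian vector $N$, the time $t\sim\rho$ and the pair $(X,C)$ are independent. Call $t$ *interior* if $\alpha_t,\sigma_t>0$ and $0<w(t)<\infty$.

At an interior time, observing $X_t$ is equivalent to observing $Y_s=X+sN$ at $s=s(t):=s_0\sigma_t/\alpha_t$. Define
$$
g(s)=s^{-2}\,\mathbb E\big|\mathbb E[X\mid Y_s,C]-\mathbb E[X\mid Y_s,Z]\big|^2,
\qquad
\mu(B)=\mathbb E\big[w(t)s(t)^2\,\mathbf 1\{t\text{ interior},\ s(t)\in B\}\big].
$$
Then
$$
\Delta_\mu:=\int g\,d\mu\le\Delta^x_{\rm rep}(E),
$$
with equality when $\rho$-almost every time is interior. The interior-mass hypothesis of [1] says precisely that $\mu\ne0$. We call $\mu$ *integrable* if $\int s^{-2}\mu(ds)<\infty$, which holds whenever $\mathbb E\,w(t)<\infty$.

### 3.2 One noise level constrains every scale

Let $\varphi_s$ be the density of $sN$. For laws $P,Q$ with finite first moments, write $p_s=P*\varphi_s$, $q_s=Q*\varphi_s$ and $h_s=p_s-q_s$. Set
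$$
T(s)=\|h_s\|_1,\qquad F(s)=s\int p_s\,|\nabla\log p_s-\nabla\log q_s|.
$$

**Theorem 3.1 (Two-scale inequality).** *For each $\theta\in(0,1)$ there is $A=A(d,\theta)$ such that, for all $P,Q$ and all $r,s>0$, with $u=\min\{r,s\}$,*
$$
\boxed{\,T(u)\le\tfrac32\,T(2r)+e^{A(r^2/s^2+s^2/r^2)}F(s)+\theta\,(u/r)^2\,T(u/2).\,}\tag{1}
$$

Transport at scale $r$ costs about $rT(r)$. Since $3/2<2$ and $\theta$ is arbitrary, both $T$-terms on the right can be absorbed when (1) is multiplied by $r$ and summed over dyadic scales.

**Proof idea.** Take $s=1$. On a ball where the score discrepancy is small, $h_1$ is close to a multiple of $q_1$. We construct a compactly supported approximate deconvolution kernel that maps every Gaussian mixture to a nonnegative function. Applying it shows that $h_u$ has almost constant sign on the ball. Further smoothing then causes little cancellation. The full proof is in Appendix B.

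### 3.3 Finite variance gives a logarithmic modulus

Put $V=\mathbb E|X-\mathbb E[X\mid Z]|^2$, which is at most the total variance of $X$.

**Theorem 3.2 (Stable representation sufficiency).**

*(a) There is $K_d$ such that, for every $s>0$,*
$$
\boxed{\,\mathcal W(E)\le K_d\,\frac{s+V/s}{\sqrt{\log(e+1/g(s))}}.\,}\tag{2}
$$
*Consequently, for $0<s_-\le s_+<\infty$ and any finite $m$ with $0<m\le\mu([s_-,s_+])$,*
$$
\mathcal W(E)\le K_d\,\frac{s_++V/s_-}{\sqrt{\log(e+m/\Delta_\mu)}}.
$$
*The right sides are read as zero when the gap is zero.*

*(b) Let $\mu\neq0$ be integrable and supported either in $[s_-,\infty)$ or in $(0,s_+]$. Then, as $\delta\to0$,*
$$
\sup\{\mathcal W(E):V\le1,\ \Delta_\mu\le\delta\}\asymp(\log(1/\delta))^{-1/2}.
$$

Suprema of this kind range over joint laws of $(X,C)$ and over encoders. Constants in $\asymp$ may depend on $d$ and $\mu$. Part (b) shows that omitting either end of the noise range already forces the logarithmic rate.

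### 3.4 The modulus of an arbitrary weighting

For bounded data, define
$$
\Omega_\mu(\delta)=\sup\{\mathcal W(E):|X|\le1\text{ a.s.},\ \Delta_\mu\le\delta\}.
$$
The sensitivity of the loss to structure at scale $r\in(0,1]$ is measured by
$$
M_A(r)=\int e^{-A\Lambda(r,s)}\mu(ds),\qquad
\Lambda(r,s)=\frac{r^2}{s^2}+\frac1r\log\Big(1+\frac{s^2}{r}\Big).
$$
The first term of $\Lambda$ accounts for separated clusters, and the second for erased detail. With $r_j=2^{-j}$ and the convention $\delta/\infty=0$, put
$$
\omega_{A,j}(\delta)=r_j\min\Big\{1,\sqrt{\delta/M_A(r_j)}\Big\},\qquad j\ge0.
$$

**Theorem 3.3 (Two-sided bound for every weighting).** *There are a universal $c>0$ and constants $A_d,K_d$ such that, for every nonzero Borel measure $\mu$ on $(0,\infty)$ and every $\delta>0$,*
$$
\boxed{\,c\,\sup_{j\ge0}\omega_{1/60,\,j}(\delta)\ \le\ \Omega_\mu(\delta)\ \le\ K_d\Big(\sum_{j\ge0}\omega_{A_d,\,j}(\delta)^2\Big)^{1/2}.\,}\tag{3}
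$$

The two sides differ in the constant multiplying $\Lambda$ and in the sequence norm. Since $\omega_{A,j}\le2^{-j}$, the change of norm costs at most a factor of order $\sqrt{\log(e/\sup_j\omega_{A,j})}$. The case $\gamma=2$ below shows that this factor can be necessary.

**Corollary 3.4 (Exact rates).** *The following hold as $\delta\to0$.*

*(i) Suppose $\mu$ has density comparable to $s^{\gamma-1}$ on $(0,1]$, where $\gamma>0$, and $\int_{(1,\infty)}s^{-2}\mu(ds)<\infty$. Then*
$$
\Omega_\mu(\delta)\asymp
\begin{cases}
\delta^{1/2},&\gamma<2,\\
(\delta\log(1/\delta))^{1/2},&\gamma=2,\\
\delta^{1/\gamma},&\gamma>2.
\end{cases}
$$

*(ii) If $\mu\ne0$ is integrable and supported in $[s_-,\infty)$ with $s_->0$, then*
$$
\Omega_\mu(\delta)\asymp\frac{\log\log(1/\delta)}{\log(1/\delta)}.
$$

*(iii) Let $\alpha_t=t$ and $\sigma_t=1-t$. Suppose $\log\frac t{1-t}$ is normal with variance $\tau^2>0$, as in [20], and $w=1$ or $w=\sigma_t^{-2}$. Then*
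$$
\Omega_\mu(\delta)=\exp\big(-(\tau+o(1))\sqrt{2\log(1/\delta)}\big).
$$

For the affine path $\alpha_t=t$, $\sigma_t=1-(1-\sigma_{\min})t$, this gives the following table. Time is uniform and $\sigma_{\min}=0$ unless stated otherwise.

| Training rule | Case | Order of $\Omega_\mu(\delta)$ |
|---|---|---|
| Velocity regression, $w=\sigma_t^{-2}$ | $\gamma=1$ | $\delta^{1/2}$ |
| $w=\sigma_t^{-1}$ | $\gamma=2$ | $(\delta\log(1/\delta))^{1/2}$ |
| $w=1$, or the clipped weight of [1] | $\gamma=3$ | $\delta^{1/3}$ |
| Any of these with $\sigma_{\min}>0$, or on a finite interior time grid | (ii) | $\log\log(1/\delta)/\log(1/\delta)$ |

These rules have the same exact minimizers, but their guarantees near the minimum differ widely. None of them admits an analogous bound in mutual information.

**Corollary 3.5 (No information bound).** *Suppose $\inf_jM_{1/60}(r_j)=0$, as is the case throughout Corollary 3.4. For every $\delta>0$ there is an example with $|X|\le1$, $\Delta_\mu\le\delta$ and $I(X;C\mid Z)=\log2$.*

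By comparison, the likelihood weighting is $\mu(ds)=ds/s$, for which the known identity reads $\Delta_\mu=I(X;C\mid Z)$ [5–7].

### 3.5 Endpoint and multimodal consequences

By [1, Theorem 3.5], the excess risk of any decoder over the irreducible path term is at least $\Delta^x_{\rm rep}(E)$. That excess risk can therefore replace the gap in each upper bound. Under the exact-field and zero-noise endpoint assumptions of [1, Theorem 3.9], the sampler outputs $P(X\mid Z)$, so $\mathcal W(E)$ is its mean generation error.

**Corollary 3.6 (Multimodal stability).** *Consider the block path $\mathbf X_t=\mathbf A_t\mathbf X+\mathbf S_tN$, with error measured by a positive-definite weight matrix. Let $\Delta^{\rm mm}_{\rm rep}$ be its representation gap. Suppose that, on a set of times of positive probability, $w(t)>0$ and both $\mathbf A_t$ and $\mathbf S_t\mathbf S_t^\top$ are invertible. Then the joint posteriors satisfy*
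$$
\mathcal W(E)\le \frac{K(1+V)}{\sqrt{\log(e+1/\Delta^{\rm mm}_{\rm rep})}},
$$
*where $K$ does not depend on the data law or the encoder.*

*Proof.* Let $\Sigma_t=\mathbf A_t^{-1}\mathbf S_t\mathbf S_t^\top\mathbf A_t^{-\top}$. For some $n$, the times with $w(t)\ge1/n$ and $n^{-1}I\preceq\Sigma_t\preceq nI$ have positive probability. At one of these times, the whitened variable $\Sigma_t^{-1/2}\mathbf X$ has $g(1)\le K'\Delta^{\rm mm}_{\rm rep}$. Apply (2) to it and undo the whitening. ∎

## 4 Extremal Examples

The examples lie on one coordinate axis and use a constant encoder. Let $X\sim Q$, and let $\chi$ be a function with $|\chi|\le1$ and $\mathbb E\chi(X)=0$. Define a binary observation by
$$
\mathbb P(C=\pm1\mid X)=\tfrac12(1\pm\chi(X)).
$$
Its posteriors are $(1\pm\chi)Q$. We call $\chi$ the *tilt*.

### 4.1 Parity hides one bit at one scale

Let $X=r(\xi_1+\dots+\xi_n)$ for independent uniform signs $\xi_i$. The parity $\pi=\prod_i\xi_i$ is a function of $X$.

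**Proposition 4.1.** *For $r>0$, $n\ge1$ and $\beta\in[0,1]$, the tilt $\chi=\beta\pi$ gives $\mathcal W\ge\beta r$ and, with a universal $K$,*
$$
g(s)\le K\beta^2e^{-r^2/(8s^2)}\Big(1+\frac{s^2}{nr^2}\Big)^{-n/60}.\tag{4}
$$

At low noise, the decoder can read the parity from its noisy input. At high noise, knowing the parity hardly improves its prediction. Discarding this bit is therefore penalized mainly at $s\approx r$.

### 4.2 Errors at separated scales add

**Proposition 4.2.** *There are universal $c,K>0$ such that, for all sufficiently small $\eta>0$, some example with $|X|\le1$ satisfies*
$$
\mathcal W\ge c\,\eta\log(1/\eta),\qquad g(s)\le K\min\{1,\eta^2/s^2\}\quad\text{for all }s>0.
$$

This example accounts for the logarithm at $\gamma=2$. Both propositions are proved in Appendix D.

## 5 Limitations

The results concern population quantities in fixed dimension. We do not track the dependence of the constants on $d$, and they are too large to serve as numerical certificates. The rates are worst-case, so a particular data law may behave better.

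For a general weighting, (3) need not determine $\Omega_\mu$ up to a constant factor. If $\mu$ omits arbitrarily long intervals of $\log s$, the different constants multiplying $\Lambda$ can matter. We also do not know whether the lower bound always holds with the $\ell^2$ norm.

Finally, we bound only the error caused by the encoder. Integrating an inexact learned field adds a separate error.

## 6 Conclusion

Posterior sufficiency is stable under the Flow Matching loss, with an optimal logarithmic modulus when only the variance is bounded. For bounded data, the modulus is governed by how much weight the loss places near each scale. Clipping the velocity weight lowers the exponent from $1/2$ to $1/3$, and a noise floor makes the rate logarithmic. For all of these weightings, a small gap guarantees closeness in transport distance but not in mutual information.

## AI Use Statement

This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

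## Appendix A. Notation and Standard Facts

We write $B_R$ for the closed ball of radius $R$ about the origin, and $|B_R|$ for its volume. For a density $\psi$, we write $\psi_v=v^{-d}\psi(\cdot/v)$. Unless stated otherwise, $\lesssim$ hides a constant depending only on $d$. We use Kantorovich–Rubinstein duality and the following facts.

**(F1) Basic properties.** The function $T$ is nonincreasing, and $T(r)\le\min\{2,W_1(P,Q)/r\}$. Also,
$$
F(s)=s\int|\nabla h_s-h_s\nabla\log q_s|=s\int q_s\,|\nabla(h_s/q_s)|.
$$
The function $\log q_1(y)+|y|^2/2$ is convex, being a log-Laplace transform.

**(F2) Averaging.** By Tweedie's formula, the posterior mean under the prior $P$ is $y+s^2\nabla\log p_s(y)$. For $P=P(X\mid C)$ and $Q=P(X\mid Z)$, Cauchy–Schwarz therefore gives $\mathbb EF(s)\le\sqrt{g(s)}$. Put $\bar T=\mathbb ET$. Our inequalities for pairs are linear in $T$, $F$ and $W_1$, with $F$ only on the larger side. They thus remain true with $\bar T$, $\sqrt g$ and $\mathcal W$ in their places.

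**(F3) Two $L^1$ Poincaré inequalities.** If $\lambda$ is the mean of $f$ on $B_R$, then $\int_{B_R}|f-\lambda|\lesssim R\int_{B_R}|\nabla f|$. For the Gaussian measure, $\mathbb E|f(N)-\mathbb Ef(N)|\le\sqrt{\pi/2}\,\mathbb E|\nabla f(N)|$ [21].

**(F4) Chebyshev's growth bound.** A complex polynomial $\Pi$ of degree at most $n$ satisfies $\max_{[-\nu,\nu]}|\Pi|\le(2\nu/\nu_0)^n\max_{[-\nu_0,\nu_0]}|\Pi|$ for $0<\nu_0\le\nu$.

**(F5) Band-limited densities.** For every $\theta>0$, there is an even Schwartz probability density $\psi$ with compactly supported Fourier transform and $\|\psi-\varphi_1\|_1\le\theta$. To construct one, normalize the square of a real, even, band-limited Schwartz function, dilate it to be narrow, and convolve it with $\varphi_1$.

## Appendix B. Proof of the Two-Scale Inequality

The proof uses two lemmas. The first is a local Poincaré estimate that requires no bound on the oscillation of the weight $q$.

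**Lemma B.1 (Local proportionality).** *There are $K,R_0$, depending only on $d$, with the following property for $R\ge R_0$. Let $h$ be smooth, with $|h|,|\nabla h|,\|\nabla^2h\|\le H$ on $B_{4R}$. Let $q>0$ be smooth, with $\log q+|y|^2/2$ convex. Put $\mathcal E=\int_{B_{4R}}|\nabla h-h\nabla\log q|$. Then some $\lambda\in\mathbb R$ satisfies*
$$
\int_{B_R}|h-\lambda q|\le e^{KR^2}\mathcal E+e^{-R^2}H.
$$

*Proof.* Normalize $H=1$, and take $R_0$ large enough that $|B_R|\le e^{R^2}$. The choice $\lambda=0$ works if $|h|\le e^{-2R^2}$ on $B_R$, or if $\mathcal E\ge e^{-(K-1)R^2}$. Assume that neither holds. Each smallness requirement on $\mathcal E$ below is then met by taking $K$ large in terms of $d$.

*Step 1: points where $q$ has a moderate score.* Let $y_0$ maximize $|h(y)|e^{-|y|^2}$ on $B_{4R}$. The maximum exceeds $e^{-3R^2}$. Hence $|y_0|<\sqrt3R$ and $\nabla h(y_0)=2y_0h(y_0)$. Changing the sign of $h$ if necessary, we have $h_0:=h(y_0)\ge e^{-3R^2}$.

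Let $B'\subset B_{2R}$ be the ball about $y_0$ of radius $e^{-3R^2}/2$. For large $R_0$, its volume is at least $e^{-4dR^2}$. On $B'$, the derivative bounds give $h\ge h_0/2$ and $|\nabla h|\le4Rh_0$, so $|\nabla\log h|\le8R$. Moreover,
$$
\int_{B'}|\nabla\log h-\nabla\log q|\le2\mathcal E/h_0\le|B'|/2.
$$
By Markov's inequality, $G=\{y\in B':|\nabla\log q(y)|\le9R\}$ has measure at least $|B'|/2$.

*Step 2: a lower bound on $q$.* Fix $y_1\in G$. The statement is unchanged when $q$ is multiplied by a positive constant, so assume $q(y_1)=1$. Convexity gives
$$
\log q(y)\ge\log q(y')+\nabla\log q(y')\cdot(y-y')-|y-y'|^2/2.
$$
Taking $y'=y_1$ yields $q\ge e^{-72R^2}$ on $B_{4R}$. Taking $y=y_1$ and $y'\in G$ yields $q\le2$ on $G$.

Let $f=h/q$, and let $\lambda$ be its mean on $B_{4R}$. Since $\mathcal E=\int_{B_{4R}}q|\nabla f|$, (F3) gives
$$
\int_{B_{4R}}|f-\lambda|\le e^{73R^2}\mathcal E.\tag{5}
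$$

*Step 3: an upper bound on $q$.* On $G$ we have $f\ge h_0/4$. Thus (5) implies
$$
\lambda\ge h_0/4-e^{73R^2}\mathcal E/|G|\ge h_0/8.
$$
By (5) again, the set $\{y\in B_{4R}:f(y)<\lambda/2\}$ has measure less than $|B_1|/2$. Elsewhere in $B_{4R}$, we have $q=h/f\le16e^{3R^2}$.

For each $y\in B_R$, there is $z\in B_1$ such that both $y+z$ and $y-z$ avoid this exceptional set. By convexity,
$$
q(y)\le e^{1/2}\sqrt{q(y+z)q(y-z)}\le27e^{3R^2}.
$$
Together with (5), this gives $\int_{B_R}|h-\lambda q|\le27e^{76R^2}\mathcal E$. ∎

**Lemma B.2 (Sign-preserving local deconvolution).** *For $\theta\in(0,1)$, there are $A_1,R_1$, depending only on $d$ and $\theta$, with the following property. For $0<r<1$ and $R\ge R_1/r$, there is a real function $k$, supported in $B_{R/2}$, such that for all $P,Q$,*
$$
k*\varphi_1\ge0,\qquad\|k\|_1\le e^{A_1/r^2},\qquad\|h_r-k*h_1\|_1\le\theta\,T(r/2).
$$

*Proof.* Put $b^2=1-r^2/4$ and $c^2=3r^2/4$. Then $h_1=\varphi_b*h_{r/2}$ and $h_r=\varphi_c*h_{r/2}$. Define $v$ by $v^{-2}=c^{-2}-(2b^2)^{-1}$. Since $c\le b$, we have $c\le v\le\sqrt2c$, and
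$$
\varphi_c(z)=(v/c)^d\,\varphi_v(z)\,e^{-|z|^2/(4b^2)}.
$$

*Step 1: a kernel with Gaussian tails.* Take $\psi$ from (F5) with $\|\psi-\varphi_1\|_1\le2^{-d/2-1}\theta$. Define the real function
$$
k_0(y)=(v/c)^d(4\pi b^2)^{d/2}\,\varphi_b(y)\int\hat\psi(v\xi)\,e^{b^2|\xi|^2+2i\xi\cdot y}\frac{d\xi}{(2\pi)^d}.
$$
Completing the square gives
$$
\int e^{2i\xi\cdot y}\varphi_b(y)\varphi_b(z-y)\,dy=\varphi_{\sqrt2b}(z)\,e^{i\xi\cdot z-b^2|\xi|^2}.
$$
Therefore
$$
k_0*\varphi_b(z)=(v/c)^d\psi_v(z)e^{-|z|^2/(4b^2)}\ge0,\qquad\|k_0*\varphi_b-\varphi_c\|_1\le\theta/2.
$$
It follows that $k_0*\varphi_1\ge0$ and $\|h_r-k_0*h_1\|_1\le\frac\theta2T(r/2)$. Since $\hat\psi$ has compact support, $|k_0|\le D\varphi_b$, where $D=e^{A_0/r^2}$ and $A_0=A_0(d,\theta)$.

*Step 2: truncation.* Set
$$
k=k_0\mathbf 1_{B_{R/4}}+e^{-R^2/100}\,\mathbf 1_{B_{R/2}}.
$$
The discarded part of $k_0$ has $L^1$ norm at most $2^{d/2}De^{-R^2/64}$. For large $R_1$, we therefore have $\|k-k_0\|_1\le\theta/2$ and $\|k\|_1\le D+1$. Since $T(1)\le T(r/2)$, both norm estimates follow.

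*Step 3: positivity.* Let $t=(|z|-R/2)_+$. The ball $B_{R/2}$ contains a unit ball lying within distance $t+2$ of $z$. Hence
$$
\mathbf 1_{B_{R/2}}*\varphi_1(z)\ge c_de^{-(t+2)^2/2}.
$$
If $t=0$, then $k_0*\varphi_1\ge0$ gives
$$
k*\varphi_1(z)\ge c_de^{-2-R^2/100}-2^{d/2}De^{-R^2/64}.
$$
If $t>0$ and $R\ge8$, then
$$
k*\varphi_1(z)\ge c_de^{-R^2/100-(t+2)^2/2}-De^{-(t+R/4)^2/2}
\ge e^{-(t+2)^2/2}\big(c_de^{-R^2/100}-De^{2-R^2/32}\big).
$$
Both lower bounds are nonnegative for large $R_1$. ∎

**Proof of Theorem 3.1.** By scaling, take $s=1$. Put $L=\max\{r,1/r\}$ and $R=R_2L$, where $R_2=R_2(d,\theta)$ will be large.

If $r<1$, take $k$ from Lemma B.2 with $\theta/5$ in place of $\theta$. If $r\ge1$, let $k$ be the unit point mass at the origin. In both cases $k*q_1\ge0$, the total mass of $|k|$ is at most $e^{A_1L^2}$, and $\tilde h=k*h_1$ satisfies
$$
e_1:=\|h_u-\tilde h\|_1\le\tfrac\theta5(u/r)^2T(u/2).\tag{6}
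$$

Let $v^2=4r^2-u^2$, so that $\varphi_v*h_u=h_{2r}$. We have $\|\varphi_v\|_\infty\le L^d$. For large $R_2$, the function $\varphi_v^{\rm out}=\varphi_v\mathbf 1_{B_{R/2}^c}$ has mass at most $1/6$. The cancellation caused by smoothing is
$$
\|\tilde h\|_1-\|\varphi_v*\tilde h\|_1=2\int\min\{\varphi_v*\tilde h^+,\ \varphi_v*\tilde h^-\}(x)\,dx.\tag{7}
$$

Fix $x$, and apply Lemma B.1 to $h_1$ and $q_1$ on balls centered at $x$. We have $h_1=\varphi_b*h_{u/2}$ with $b^2=1-u^2/4\in[3/4,1]$. The derivatives of $\varphi_b$ up to order two are $\lesssim e^{-|y|}$. We may therefore take
$$
H(x)=K'_de^{4R}\int e^{-|x-z|}\,|h_{u/2}(z)|\,dz.
$$

Let $\lambda$ and $\mathcal E(x)$ be as in that lemma. Since $k*q_1\ge0$, we have $\tilde h^-\le|k*(h_1-\lambda q_1)|$ when $\lambda\ge0$. The same bound holds for $\tilde h^+$ when $\lambda<0$. On $x+B_{R/2}$, this convolution uses only values in $x+B_R$. The integrand in (7) is thus at most
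$$
L^de^{A_1L^2}\big(e^{KR^2}\mathcal E(x)+e^{-R^2}H(x)\big)+\varphi_v^{\rm out}*|\tilde h|(x).
$$

By Fubini's theorem, $\int\mathcal E(x)\,dx=|B_{4R}|F(1)$ and $\int H(x)\,dx\le K''_de^{4R}T(u/2)$. Hence (7) gives $\frac23\|\tilde h\|_1\le\|\varphi_v*\tilde h\|_1+2e_2$, where
$$
e_2=L^de^{A_1L^2}\big(|B_{4R}|e^{KR^2}F(1)+K''_de^{4R-R^2}T(u/2)\big).
$$
Since $T(u)\le\|\tilde h\|_1+e_1$ and $\|\varphi_v*\tilde h\|_1\le T(2r)+e_1$, we obtain
$$
T(u)\le\tfrac32T(2r)+\tfrac52e_1+3e_2.
$$

The constant $A_1$ does not depend on $R_2$. We can therefore fix $R_2$ so that, for all $L\ge1$, the coefficient of $T(u/2)$ in $3e_2$ is at most $\theta/(2L^2)\le\frac\theta2(u/r)^2$. The coefficient of $F(1)$ is then at most $e^{AL^2}$ for some $A=A(d,\theta)$. Together with (6), this proves (1). ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Summing over scales

**Lemma C.1 (Multiscale transport).** *For every $y_*\in\mathbb R^d$,*
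$$
W_1(P,Q)\le\sqrt{3d}\sum_{j\ge1}r_jT(r_j)+\int|y-y_*|\,|h_1(y)|\,dy.
$$

*Proof.* Let $f$ be 1-Lipschitz with $f(y_*)=0$. Since $h_{2r}=\varphi_{\sqrt3r}*h_r$, telescoping gives
$$
\int f\,d(P-Q)=\int fh_1+\sum_{j\ge1}\int\big(f-f*\varphi_{\sqrt3r_j}\big)h_{r_j}.
$$
Now use $|f(y)|\le|y-y_*|$ and $|f-f*\varphi_{\sqrt3r}|\le\sqrt{3d}\,r$. ∎

Define
$$
S=\sum_{j\ge0}r_j\bar T(r_j)\le4,\qquad T^*(r)=\sup_{0<u\le r}(u/r)^2\,\bar T(u/2).
$$

**Lemma C.2 (Absorption).** *Suppose that $\theta\le1/64$ and, for all $j\ge0$,*
$$
\bar T(r_j)\le\tfrac32\bar T(2r_j)\mathbf 1_{\{j\ge1\}}+a_j+\theta T^*(r_j).
$$
*Then $S\le8\sum_jr_ja_j$.*

*Proof.* By monotonicity, $T^*(r_j)\le\sum_{i\ge0}4^{-i}\bar T(r_{j+i+2})$. Thus
$$
\sum_jr_jT^*(r_j)\le\sum_{i\ge0}4^{-i}2^{i+2}S=8S.
$$
Multiplying the hypothesis by $r_j$ and summing gives $S\le\frac34S+\sum_jr_ja_j+\frac18S$. ∎

### C.2 Proof of Theorem 3.2(a)

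Replacing $X$ by $X/s$, we may take $s=1$. Let $A$ be given by Theorem 3.1 for $\theta=1/64$. Suppose that $L=2^J$, with an integer $J\ge0$, satisfies
$$
e^{2AL^2}\sqrt{g(1)}\le L^{-2}.\tag{8}
$$
Apply (1) with $r=L$, and use (F1) and (F2). This gives
$$
\bar T(1)\le\mathcal W/L+2/L^2.
$$

Next apply (1) with $r=r_j$ for $1\le j\le J$. The hypothesis of Lemma C.2 then holds with $a_0=\bar T(1)$, with $a_j=L^{-2}$ for $1\le j\le J$, and with $a_j=2$ for $j>J$. Hence $S\le8(\bar T(1)+3/L)$.

Take $y_*=\mathbb E[X\mid Z]$ in Lemma C.1. By Cauchy–Schwarz and $|h_1|\le p_1+q_1$, the expectation of its last term is at most $\sqrt{2(V+d)\bar T(1)}$. Since $\bar T(1)\le2$, we obtain
$$
\mathcal W\lesssim\frac1L+\sqrt{(1+V)\bar T(1)}\lesssim\frac{\sqrt{1+V}}L+\sqrt{\frac{(1+V)\mathcal W}{L}}.
$$
We always have $\mathcal W\le2\sqrt V\le1+V$. In particular $\mathcal W$ is finite, and solving the inequality gives $\mathcal W\lesssim(1+V)/L$.

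If $g(1)$ is positive and below a constant depending on $d$, then (8) permits $L\gtrsim\sqrt{\log(e+1/g(1))}$. If $g(1)=0$, let $L\to\infty$. For larger $g(1)$, use $\mathcal W\le1+V$. This proves (2). The weighted bound follows from $\inf_{[s_-,s_+]}g\le\Delta_\mu/m$. ∎

### C.3 Bounded support at high noise

**Lemma C.3 (Moment extrapolation).** *For $\theta\in(0,1)$, there is $A=A(d,\theta)$ such that, for $P,Q$ supported in $B_1$, all $r\in(0,1]$ and all $s>0$,*
$$
T(r)\le\exp\Big(A\Big[\frac1{s^2}+\frac1r\log\Big(2+\frac{s^2}r\Big)\Big]\Big)F(s)+\theta T(r/2)+\theta W_1(P,Q).
$$

*Proof.* Write $W_1=W_1(P,Q)$ and $\kappa=P-Q$.

*Step 1: from scores to total variation.* Let $f=h_s/q_s$. Both $f$ and $\nabla f$ grow at most exponentially. Put
$$
\bar f(x)=\mathbb Ef(x+sN),\qquad D(x)=\mathbb E|f(x+sN)-\bar f(x)|.
$$
By (F1) and (F3), $\int D\,dQ\le\sqrt{\pi/2}\,F(s)$.

For $x,x'\in B_1$, the overlap $\int\min\{\varphi_s(\cdot-x),\varphi_s(\cdot-x')\}$ is at least $2\mathbb P(N_1>1/s)\gtrsim e^{-1/s^2}$. Integrating the triangle inequality over this overlap gives
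$$
|\bar f(x)-\bar f(x')|\lesssim e^{1/s^2}(D(x)+D(x')).
$$
Since $\int\bar f\,dQ=0$, it follows that
$$
T(s)\le\int(D+|\bar f|)\,dQ\lesssim e^{1/s^2}F(s).\tag{9}
$$

*Step 2: extrapolation in frequency.* Let $\nu\ge1$, $n=\lceil20\nu\rceil$ and $\nu_0=\min\{\nu,\sqrt n/s\}$. For a unit vector $z$, let $\Pi$ be the Taylor polynomial at zero, of degree $n-1$, of $t\mapsto\hat\kappa(tz)$. The corresponding remainder of $e^{-itz\cdot x}$ is Lipschitz in $x\in B_1$, with constant $|t|^n/(n-1)!$. Therefore
$$
|\hat\kappa(tz)-\Pi(t)|\le W_1|t|^n/(n-1)!.
$$
For $|t|\le\nu_0$, we have $|\hat\kappa(tz)|\le e^{s^2t^2/2}T(s)\le e^{n/2}T(s)$. Apply (F4), and use $(\nu/\nu_0)^2\le1+s^2\nu$ and $n!\ge(n/e)^n$:
$$
\sup_{|\xi|\le\nu}|\hat\kappa(\xi)|
\le\Big(\frac{2\nu}{\nu_0}\Big)^ne^{n/2}T(s)+\frac{2(2\nu)^n}{(n-1)!}W_1
\le\big(4e(1+s^2\nu)\big)^{n/2}T(s)+2ne^{-n}W_1.\tag{10}
$$

*Step 3: inversion.* In this step, constants may also depend on $\theta$. Take $\psi$ from (F5), and put $\zeta=\psi_{\sqrt3/2}*\varphi_{1/2}$. This is a Schwartz density whose Fourier transform is supported in some $B_{K_0}$. It satisfies
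$$
T(r)\le\|\zeta_r*\kappa\|_1+\theta T(r/2).
$$
For $|y|\ge2$, uniformly in $r$,
$$
|\zeta_r*\kappa(y)|\le W_1\sup_{x\in B_1}|\nabla\zeta_r(y-x)|\lesssim W_1|y|^{-d-1}.
$$
Outside a sufficiently large fixed ball, the integral of $|\zeta_r*\kappa|$ is thus at most $\theta W_1/2$. Inside that ball, Fourier inversion bounds the integral by a constant times $r^{-d}\sup_{|\xi|\le K_0/r}|\hat\kappa(\xi)|$.

Use (10) with $\nu=K_1/r$, where $K_1\ge\max\{K_0,1\}$. We have $r^{-d}ne^{-n}\le r^{-d}e^{-10K_1/r}$. For large $K_1$, the last term of (10) therefore contributes at most $\theta W_1/2$, for all $r\le1$. Substituting (9) completes the proof. ∎

### C.4 Proof of the upper bound in Theorem 3.3

Considering the cases $s^2\le r$ and $s^2>r$ separately shows that
$$
\tfrac12\min\Big\{\frac{r^2}{s^2}+\frac{s^2}{r^2},\ \frac1r\Big\}\le\Lambda(r,s)\le\frac{r^2}{s^2}+\frac{s^2}{r^2}.\tag{11}
$$
In particular, $\sum_{j\ge0}e^{-\Lambda(r_j,s)}\lesssim1$ uniformly in $s$.

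For laws supported in $B_1$, we have $|h_1(y)|\le W_1\sup_{x\in B_1}|\nabla\varphi_1(y-x)|$. Hence, for some $\ell=\ell(d)$,
$$
\int|y|\,|h_1(y)|\,dy\le\ell\,T(1)+W_1/2.
$$
Lemma C.1 then gives $\mathcal W\le K'S$, with $K'=K'(d)\ge1$. Fix $\theta=1/(64K')$.

For each $j\ge0$ and $s>0$, use one of two estimates.

- If $j\ge1$ and $s^2\le r_j$, use (1) and $T(r_j)\le T(u)$. Here $r_j^2/s^2+s^2/r_j^2\le2\Lambda(r_j,s)$.
- If $j=0$ or $s^2>r_j$, use Lemma C.3. Here its bracket is at most a universal multiple of $\Lambda(r_j,s)$.

Average as in (F2), take the infimum over $s$, and use $\bar T\le2$. For some $A'=A'(d)$, the hypothesis of Lemma C.2 holds with
$$
a_j=\min\{2,\sqrt{I_j}\}+\theta\mathcal W,\qquad I_j=\inf_{s>0}e^{2A'\Lambda(r_j,s)}g(s).
$$
Since $16K'\theta=1/4$, the term involving $\mathcal W$ can be absorbed. This leaves
$$
\mathcal W\lesssim\sum_jr_j\min\{2,\sqrt{I_j}\}.\tag{12}
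$$

Set $A_d=2A'+1$, $m_j=M_{A_d}(r_j)$ and $b_j^2=\int e^{-\Lambda(r_j,s)}g(s)\,\mu(ds)$. Integrating $I_je^{-A_d\Lambda}\le e^{-\Lambda}g$ gives $I_jm_j\le b_j^2$. If $\Delta_\mu\le\delta$, then also $\sum_jb_j^2\lesssim\delta$. Split (12) according to whether $m_j\le\delta$, and apply Cauchy–Schwarz:
$$
\mathcal W\lesssim\sup_{j:\,m_j\le\delta}r_j+\Big(\sum_jb_j^2\Big)^{1/2}\Big(\sum_{j:\,m_j>\delta}\frac{r_j^2}{m_j}\Big)^{1/2}
\lesssim\Big(\sum_j\omega_{A_d,j}(\delta)^2\Big)^{1/2}.\qquad∎
$$

## Appendix D. Proofs for the Extremal Examples

The coordinates off the chosen axis contain only independent noise, so we work in dimension one. All constants in this appendix are universal.

For a tilt $\chi$, put $a(y)=\mathbb E[\chi(X)\mid Y_s=y]$. The noisy conditional densities are $(1\pm a)q_s$. Tweedie's formula and duality give
$$
g(s)=s^2\int\frac{(a')^2}{1-a^2}\,q_s,\qquad
\mathcal W\ge|\mathbb E[f(X)\chi(X)]|\quad\text{for every 1-Lipschitz }f.\tag{13}
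$$

**Proof of Proposition 4.1.** The support has spacing $2r$, so $f=r\pi$ is 1-Lipschitz on it. This gives $\mathcal W\ge\beta r$. By (13), the gap at $\beta$ is at most $\beta^2$ times the gap at $\beta=1$. We may therefore assume $\beta=1$.

*Low noise.* Rounding $Y_s$ to the nearest support point has error at most $2s|N|\mathbf 1\{|N|\ge r/s\}$. The quantity $s^2g(s)$ is at most the mean squared error of this estimator. Hence
$$
g(s)\lesssim e^{-r^2/(4s^2)}.\tag{14}
$$

*High noise.* The signed measure $\kappa=\pi Q$ is the $n$-fold convolution of $(\delta_r-\delta_{-r})/2$. Write $\kappa_s=\kappa*\varphi_s$, and distribute the noise equally among $m\le n$ of the factors. With $c_0=\mathbb E|N|<0.8$, we have $\|\varphi_v'\|_1=c_0/v$. Therefore
$$
\|\kappa_s\|_1\le(c_0r\sqrt m/s)^m.
$$
Put $x=s^2/(nr^2)$. For $x\ge1$, the choice $m=n$ gives a bound of at most $(1+x)^{-n/4}$. For $x<1$, the choice $m=\lfloor nx\rfloor$ gives a bound of at most $c_0^m\le2e^{-nx/5}$, also when $m=0$. In both cases,
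$$
\|\kappa_s\|_1\le2(1+x)^{-n/5}.
$$

Let $D=\mathbb E[N\mid Y_s,C]-\mathbb E[N\mid Y_s]$. Then $g(s)=\mathbb ED^2$ and $\mathbb ED^4\le48$. Using $\kappa_s=aq_s$, $|a|\le1$ and $sq_s'/q_s=-\mathbb E[N\mid Y_s]$, we obtain
$$
\mathbb E|D|=s\int\Big|\kappa_s'-\kappa_s\frac{q_s'}{q_s}\Big|
\le s\|\kappa_s'\|_1+\big(\mathbb E\,a(Y_s)^2\big)^{1/2}
\le\|\kappa_{s/2}\|_1+\|\kappa_s\|_1^{1/2}.
$$
Since $1+x/4\ge(1+x)^{1/4}$, this is at most $4(1+x)^{-n/20}$. Hölder's inequality now gives
$$
g(s)\le(\mathbb E|D|)^{2/3}(\mathbb ED^4)^{1/3}\lesssim(1+x)^{-n/30}.
$$
The geometric mean of this bound and (14) is (4). ∎

**Proof of Proposition 4.2.** Put $\ell_j=10^{-j}$, and choose $J$ with $\ell_{J+1}<4\eta\le\ell_J$. Let $U_1,\dots,U_J$ be independent, taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set
$$
X=2\sum_{j=1}^J\ell_jU_j,\qquad\pi_j=2U_j^2-1,\qquad\chi=\eta\sum_{j=1}^J\frac{\pi_j}{\ell_j}.
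$$
Then $|X|\le1$ and $|\chi|\le1/2$, and the $\pi_j$ are independent uniform signs.

If two digit strings first differ at index $j$, their values of $X$ differ by at least $14\ell_j/9$. Their values of $f=\sum_i\ell_i\pi_i$ differ by at most $20\ell_j/9$. Hence $X$ determines the digits, and $f$ is a 2-Lipschitz function of $X$. By (13), $\mathcal W\ge\eta J/2$.

To bound the gap, let $a_j(y)=\mathbb E[\pi_j\mid Y_s=y]$. Differentiation gives
$$
s\,a_j'(Y_s)=-\mathbb E[\pi_jN\mid Y_s]+\mathbb E[\pi_j\mid Y_s]\,\mathbb E[N\mid Y_s].\tag{15}
$$
Up to sign, this is a conditional covariance, so its $L^2$ norm is at most 1.

Suppose now that $t=2\ell_j/s\le2$. By Jensen's inequality, revealing the other digits can only increase the $L^p$ norms of the conditional expectations in (15). After they are revealed, the observation is equivalent to $Y'=tU_j+N$. Direct calculation gives
$$
\big|\mathbb E[\pi_j\mid Y'=y]\big|=\Big|\tanh\frac{\log\cosh(ty)-t^2/2}{2}\Big|\le\frac{t^2(1+y^2)}4.
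$$
Since $\pi_jU_j=U_j$, we also have
$$
\mathbb E[\pi_jN\mid Y'=y]=y\,\mathbb E[\pi_j\mid Y'=y]-t\,\mathbb E[U_j\mid Y'=y],
$$
where $|\mathbb E[U_j\mid Y'=y]|\le|\tanh(ty)|\le t|y|$. Both conditional expectations involving $\pi_j$ are thus $O(t^2)$ in $L^4$.

It follows from (15) that $\|s\,a_j'(Y_s)\|_2\lesssim\min\{1,\ell_j^2/s^2\}$. Finally, (13) and $|a|\le1/2$ give
$$
\sqrt{g(s)}\lesssim\sum_{j=1}^J\frac\eta{\ell_j}\min\Big\{1,\frac{\ell_j^2}{s^2}\Big\}\lesssim\min\Big\{1,\frac\eta s\Big\}.\qquad∎
$$

## Appendix E. Proofs of the Lower Bounds and Exact Rates

**Lower bound in Theorem 3.3.** Apply Proposition 4.1 with $r=r_j$ and $n=2^j$. Then $|X|\le1$, and (4) gives $\Delta_\mu\le K\beta^2M_{1/60}(r_j)$. If $M_{1/60}(r_j)$ is finite, choose
$$
\beta=\min\Big\{1,\sqrt{\delta/(KM_{1/60}(r_j))}\Big\}.
$$
Then $\Delta_\mu\le\delta$ and $\mathcal W\ge c\,\omega_{1/60,j}(\delta)$. If it is infinite, there is nothing to prove for this $j$. ∎

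In the rest of this appendix, constants may also depend on $\mu$ and on the fixed parameter $A$.

**Proof of Theorem 3.2(b).** The upper bound follows from part (a).

Suppose that $\mu$ is supported in $[s_-,\infty)$. Use Proposition 4.1 with $\beta=1$, $r=n^{-1/2}$ and $n\ge60$. Then $V=1$ and $\mathcal W\ge n^{-1/2}$. On the support of $\mu$,
$$
s^2g(s)\lesssim(1+s_-^2)^{1-n/60}.
$$
Integrability gives $\Delta_\mu\lesssim e^{-cn}$. Take $n$ to be a sufficiently large multiple of $\log(1/\delta)$.

Suppose instead that $\mu$ is supported in $(0,s_+]$. For $\ell\ge2$, let $X=\ell$ with probability $\ell^{-2}$ and $X=0$ otherwise. Let $C=X$, and let $Z$ be constant. Then $V\le1$ and $\mathcal W=2\ell^{-1}(1-\ell^{-2})\ge1/\ell$. Thresholding $Y_s$ at $\ell/2$ shows that
$$
s^2g(s)\le\ell^2e^{-\ell^2/(8s_+^2)}\qquad(s\le s_+).
$$
Take $\ell^2$ to be a sufficiently large multiple of $\log(1/\delta)$. ∎

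**Proof of Corollary 3.4.** We estimate $M_A$ for an arbitrary fixed $A>0$.

*(i)* Integrating over $[r/2,r]$ and using (11) gives $M_A(r)\gtrsim r^\gamma$ for all $r\le1$. For the reverse bound, (11) shows that the integral over $(0,1]$ is $\lesssim r^\gamma+e^{-A/(2r)}$. For $s>1$ and $r\le A$, we have $e^{-A\Lambda}\le s^{-2}r^{A/r}$. Thus $M_A(r)\asymp r^\gamma$ for small $r$.

Consequently,
$$
\omega_{A,j}(\delta)\lesssim\min\{r_j,\ \sqrt\delta\,r_j^{1-\gamma/2}\}
$$
for all $j$, and the reverse bound holds for all sufficiently large $j$. Substitution in (3) proves the cases $\gamma\ne2$, and the upper bound for $\gamma=2$.

For the remaining lower bound, Proposition 4.2 gives
$$
\Delta_\mu\lesssim\int_0^1\min\{1,\eta^2/s^2\}\,s\,ds+\eta^2\lesssim\eta^2\log(1/\eta).
$$
Choose $\eta$ to be a small multiple of $\sqrt{\delta/\log(1/\delta)}$.

*(ii)* Restricting $\mu$ to a compact interval of positive mass gives $M_A(r)\ge\exp(-Kr^{-1}\log(2/r))$. For $r\le A$,
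$$
M_A(r)\le(1+s_-^2/r)^{1-A/r}\int s^{-2}\mu(ds).
$$
Hence $\log(1/M_A(r))\asymp r^{-1}\log(1/r)$ as $r\to0$.

Put $r_\delta=\log\log(1/\delta)/\log(1/\delta)$. For a large constant $K'$ and small $\delta$, we have $M_{1/60}(r)\le\delta$ when $r\le r_\delta/K'$. We also have $M_{A_d}(r)\ge\sqrt\delta$ when $K'r_\delta\le r\le1$. Then (3) gives
$$
r_\delta\lesssim\Omega_\mu(\delta)\lesssim r_\delta+\delta^{1/4}\lesssim r_\delta.
$$

*(iii)* Here $\mu$ is a log-normal law multiplied by $s^2$ or by $(s+s_0)^2$, so it is finite. By (11), for small $r$,
$$
e^{-5A}\mu([r/2,r])\le M_A(r)\le\mu\big((0,r\log^2(1/r)]\big)+O\big(e^{-A\log^4(1/r)/2}\big).
$$
Gaussian tail estimates give $\log(1/M_A(r))\sim\log^2(1/r)/(2\tau^2)$.

Fix $\epsilon\in(0,1)$, and put $r_\pm=\exp\big(-(1\mp\epsilon)\tau\sqrt{2\log(1/\delta)}\big)$. For small $\delta$, we have $M_{1/60}(r)\le\delta$ when $r\le r_-$, and $M_{A_d}(r)\ge\delta^{1-\epsilon}$ when $r_+\le r\le1$. Thus
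$$
r_-\lesssim\Omega_\mu(\delta)\lesssim r_++\delta^{\epsilon/2}.
$$
Since $\epsilon$ is arbitrary, the claim follows. ∎

**Proof of Corollary 3.5.** Use Proposition 4.1 with $\beta=1$, $r=r_j$ and $n=2^j$. Then $C=\pi$ is a uniform sign determined by $X$, and $Z$ is constant. Hence $I(X;C\mid Z)=\log2$, while $\Delta_\mu\le KM_{1/60}(r_j)$. The preceding proof shows that $M_{1/60}(r_j)\to0$ in each case of Corollary 3.4. ∎
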